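\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\In}{\mathrm{In}}

\title{Unifilar Partitions of the Full Set of Histories: Asymptotic Enumeration, Complexity and Exact Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine the size of the space searched by causal state reconstruction. Over an alphabet of $k\geq2$ symbols there are $n=k^L$ histories of length $L$, and they can be grouped into states in $n^{(1-o(1))n}$ ways. We prove that the number $F(k,L)$ of groupings with unifilar transitions is at most $k^n$, and that $\log F(k,L)=\left(1-\Theta(\log\log n/\log n)\right)n\log k$, uniformly in $k$ and $L$. These groupings are the foldings of the de Bruijn graph, so this answers, on the logarithmic scale, a counting problem of Bleak, Cameron and Olukoya. When every history occurs in the data, we solve the minimum state problem of Paulson and Griffin exactly in time $k^{n/k}2^{O(n/L)}$, which is $(\sqrt2+o(1))^n$ for binary data. Assuming the Exponential Time Hypothesis, time $2^{\Omega(n)}$ is necessary over every fixed alphabet if the matrix specifying which histories may share a state is allowed to be arbitrary.
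\end{abstract}

\section{Introduction}

Computational mechanics describes a stochastic process by grouping together the pasts that lead to the same predictions \cite{SC01}. The groups are the states of a machine, and this machine is \emph{unifilar}: a state and an emitted symbol determine the next state. With finite data, pasts are cut to histories of some length $L$ and their predictions are compared by a statistical test. The Causal State Splitting and Reconstruction (CSSR) algorithm \cite{SSC02} forms the groups greedily and then splits them until the transitions are unifilar. Bayesian Structural Inference \cite{SC14} instead scores every member of a list of candidate transition structures.

Paulson and Griffin \cite{PG15} observed that on a finite sample CSSR can return more states than necessary. They formulated the search for a smallest unifilar grouping as an integer program, the Minimum State Deterministic pFSA (MSDpFSA) problem. They argued that it is $\mathrm{NP}$-hard when the alphabet may grow, proposed an algorithm based on clique coverings, and measured running times experimentally. Their work leaves two basic questions: how many candidate machines are there, and how much time does it take to find the best one? With $k$ symbols there are $n=k^L$ histories, and searching through all of their partitions takes $n^{(1-o(1))n}$ steps.

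The first question has also arisen in algebra. The candidate machines are the strongly connected definite automata of order at most $L$, in the sense of Perles, Rabin and Shamir \cite{PRS63}. Rhodes, Schilling and Silva \cite{RSS15} study their lattice as the lattice of right congruences on words of length $L$. Bleak, Cameron and Olukoya \cite{BCO21} call them \emph{foldings} of the de Bruijn graph and use them to describe automorphisms of the one-sided shift. They call the counting of foldings ``an important and challenging problem,'' give formulas for $L\leq2$, and report the values $30$ and $1247$ for binary words of lengths three and four. We know of no earlier determination of the growth rate in $L$, for any alphabet.

On the second question, there are many hardness results for related problems. Gold \cite{Gold78} showed that finding a smallest automaton consistent with labeled words is $\mathrm{NP}$-hard, and Pitt and Warmuth \cite{PW93} showed that it is hard to approximate. Dumitru, Yoshinaka and Shinohara \cite{DYS26} proved hardness for samples formed from the prefixes of one string. These results concern arbitrary automata, and they do not determine the time needed to search among partitions of histories.

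Our main result, Theorem \ref{thm:count}, is that the number of unifilar partitions is $k^{(1-o(1))n}$. We also find the order of the second term in the exponent. The small cases give little hint of this answer: for $k=2$ and $L=4$ the count is about $2^{0.64n}$. We then treat MSDpFSA when all $n$ histories occur in the data. Theorem \ref{thm:alg} solves it in time $k^{n/k}2^{O(n/L)}$. Theorem \ref{thm:eth} shows, under the Exponential Time Hypothesis and for fixed $k$, that the exponent must be linear in $n$. This lower bound is for the integer program with an arbitrary compatibility matrix. We do not prove it for the matrices produced by a particular statistical test.

\section{Notation and Preliminaries}

Let $\A=\{0,\dots,k-1\}$ with $k\geq2$, let $L\geq1$, and let $n=k^L$. Logarithms are natural unless a base is shown. For $u\in\A^j$ and $a\in\A$, we write $ua$ for the concatenation and $u\cdot a$ for the suffix of $ua$ of length $j$. Thus $u\cdot a$ is the content of a sliding window after one more symbol is read.

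\begin{definition}[Unifilar Partition]
A partition $P$ of $\A^j$ is \emph{unifilar} if, whenever $u$ and $v$ share a class, so do $u\cdot a$ and $v\cdot a$ for every $a\in\A$. Its classes are called \emph{states}. We write $\U_j$ for the set of unifilar partitions of $\A^j$, and $F(k,L)=|\U_L|$.
\end{definition}

A unifilar partition has a transition function $\delta$, where $\delta(q,a)$ is the state containing $u\cdot a$ for $u\in q$. Conversely, $\delta$ determines the partition, since reading $u\in\A^j$ from any state leads to the state containing $u$.

\begin{definition}[Complete MSDpFSA Problem]
The input is a symmetric $0$--$1$ matrix $\mu$ indexed by $\A^L$, with ones on the diagonal. Histories $u$ and $v$ are \emph{compatible} if $\mu_{uv}=1$. A partition in $\U_L$ is \emph{feasible} if the histories in each state are pairwise compatible. The problem is to find a feasible partition with the fewest states.
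\end{definition}

\begin{remark}
In \cite{PG15}, $\mu_{uv}$ records whether a test accepts that $u$ and $v$ have the same next-symbol distribution, and only observed histories are partitioned. When every history of length $L$ is observed, the integer program of \cite{PG15} is exactly the problem above. Our results do not cover that program when histories are missing.
\end{remark}

Let $B_d$ be the Bell number, which counts the partitions of a set of size $d$. We use the classical estimate \cite{dB58}
\begin{equation}
\log B_d=d\log d-d\log\log d+O(d)\qquad(d\to\infty).
\label{eqn:bell}
\end{equation}
We abbreviate
\[
\theta(x)=\frac{\log\log x}{\log x}.
\]
This function is positive and decreasing for $x\geq16$.

\subsection{A Small Example}

Take $k=L=2$. If a state contains a history ending in $0$ and a history ending in $1$, then unifilarity forces $00$ together with $10$ and $01$ together with $11$, so there is only one state. Otherwise we may decide independently whether to merge $00$ with $10$ and whether to merge $01$ with $11$. Hence $F(2,2)=5$. Table \ref{table:values} lists the first binary values, the last two taken from \cite{BCO21}. We will show that its final column tends to $1$.

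\begin{table}[ht]
\centering
\caption{Partitions of binary histories}
\begin{tabular}{c c r r c}
\hline
$L$ & $n$ & all partitions & unifilar & $n^{-1}\log_2F(2,L)$\\
\hline\hline
1 & 2 & 2 & 2 & 0.50\\
2 & 4 & 15 & 5 & 0.58\\
3 & 8 & 4140 & 30 & 0.61\\
4 & 16 & 10480142147 & 1247 & 0.64\\
\hline
\end{tabular}
\label{table:values}
\end{table}

\subsection{Lengthening the Window}

Let $P\in\U_j$. The \emph{weight} $w(q)$ of a state is its number of words. An \emph{edge} is a pair $e=(q,a)$. It leaves $q$ and enters $\delta(q,a)$. We identify it with the set $\{ua:u\in q\}\subseteq\A^{j+1}$ and put $w(e)=w(q)$. Let $\In(q)$ be the set of edges entering $q$, and let $d(q)=|\In(q)|$. The edges in $\In(q)$ partition the words of length $j+1$ whose suffix of length $j$ lies in $q$. Therefore
\begin{equation}
\sum_{e\in\In(q)}w(e)=kw(q),\qquad\sum_{q\in P}d(q)=k|P|,
\label{eqn:flow}
\end{equation}
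and in particular $1\leq d(q)\leq kw(q)$.

An \emph{extension} of $P$ is a partition of $\A^{j+1}$ obtained by choosing a partition $\pi_q$ of $\In(q)$ for every $q$ and taking the union of the edges in each block. For a block $\beta$, we write $|\beta|$ for its number of edges and $w(\beta)$ for their total weight. We write $t(q)$ for the number of blocks of $\pi_q$. The number of extensions is
\[
E(P)=\prod_{q\in P}B_{d(q)}.
\]

In the other direction, for $Q\in\U_{j+1}$ let $\partial Q$ be the finest partition of $\A^j$ in which $u$ and $v$ share a class whenever $bu$ and $cv$ share a class of $Q$ for some $b,c\in\A$. For words of length two, the following decomposition underlies the formula in \cite[Theorem 6.2]{BCO21}.

\begin{proposition}\label{prop:levels}
\leavevmode
\begin{enumerate}
\item Every extension of $P\in\U_j$ is unifilar. The state formed from a block $\beta$ has in-degree $\sum_{(q,a)\in\beta}t(q)$.
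\item If $Q\in\U_{j+1}$, then $\partial Q\in\U_j$, and $Q$ is an extension of $\partial Q$ in which every $q\in\partial Q$ satisfies
\begin{equation}
t(q)-1\leq(k-1)w(q).
\label{eqn:connect}
\end{equation}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
A word in a block of $\pi_q$ has the form $bu$ with $u\in q$, and $(bu)\cdot a=ua$ lies in the edge $(q,a)$. So on the symbol $a$, each of the $t(q)$ blocks of $\pi_q$ moves to the block containing $(q,a)$. This proves the first part.

If $bu$ and $cv$ share a class of $Q$, then so do $ua$ and $va$. By transitivity, $ua$ and $va$ share a class of $Q$ whenever $u$ and $v$ share a class of $\partial Q$. Taking suffixes shows that $\partial Q$ is unifilar. It also follows that each class of $Q$ is a union of edges of $\partial Q$. By the definition of $\partial Q$ these edges enter the same state, so $Q$ is an extension.

Finally, the $w(q)$ words of $q$ are joined into one class by the blocks of $\pi_q$. A block $\beta$ has at most $w(\beta)$ different suffixes, so it lowers the number of components by at most $w(\beta)-1$. Hence $w(q)-1\leq\sum_\beta(w(\beta)-1)=kw(q)-t(q)$.
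\end{IEEEproof}

\section{Counting Unifilar Partitions}

We proceed in stages. (i) We assign to each $P$ a number $\Psi(P)\geq E(P)$. (ii) We prove an inequality about the partitions of the edges entering one state. (iii) We use it to control the sum of $\Psi$ as the window grows. (iv) We construct enough partitions to match the resulting bound.

\subsection{A Potential Function}

For positive integers $x$ and for $P\in\U_j$, define
\[
\psi(x)=\max\left\{\frac52,\frac{k(x+3)}4\right\},\quad
\Psi(P)=\prod_{q\in P}\psi(w(q))^{d(q)-1}.
\]
The function $\psi$ is nondecreasing, and $\psi(x)=k(x+3)/4$ unless $k=2$ and $x=1$.

\begin{lemma}\label{lem:dominate}
For $P\in\U_{L-1}$ we have $E(P)\leq\Psi(P)$. More precisely, there are absolute constants $\gamma>1$ and $0<c_0\leq1$ such that
\begin{gather}
\gamma^{(k-1)|P|}E(P)\leq\Psi(P),\label{eqn:gamma}\\
E(P)^{1+c_0\theta(n)}\leq\Psi(P)\quad\text{if }n\geq16.\label{eqn:eta}
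\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $\varphi(d)=\max\{5/2,(d+6)/4\}$. Since $d(q)\leq kw(q)$, we have $\varphi(d(q))\leq\psi(w(q))$. States of in-degree one contribute a factor $1$ to both $E$ and $\Psi$. In the Appendix we verify that
\begin{equation}
B_d<\varphi(d)^{d-1}\qquad\text{for all }d\geq2.
\label{eqn:bellphi}
\end{equation}
By \eqref{eqn:bell}, the ratio $\varphi(d)/B_d^{1/(d-1)}$ tends to infinity. Its infimum $\gamma$ over $d\geq2$ therefore exceeds $1$. As $\sum_q(d(q)-1)=(k-1)|P|$, this gives \eqref{eqn:gamma}.

Similarly, the quantity $(d-1)\log\varphi(d)/\log B_d-1$ is positive for $d\geq2$ and is asymptotic to $\theta(d)$. For a suitable $c_0$ it is thus at least $c_0\theta(n)$ whenever $2\leq d\leq n$ and $n\geq16$. Since $d(q)\leq n$, this gives \eqref{eqn:eta}.
\end{IEEEproof}

\subsection{An Inequality at One State}

We need a form of Cayley's formula. Let $I$ be a set of $d\geq1$ elements carrying positive numbers $p_e$ with sum $1$, and put $p_\beta=\sum_{e\in\beta}p_e$. Then for $z>0$,
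\begin{equation}
\sum_{\pi}z^{|\pi|-1}\prod_{\beta\in\pi}p_\beta^{|\beta|-1}=(1+z)^{d-1},
\label{eqn:cayley}
\end{equation}
where $\pi$ ranges over the partitions of $I$. To see this, recall that the sum of $\prod_vp_v^{\deg v-1}$ over the trees on a vertex set $V$ is $(\sum_vp_v)^{|V|-2}$ \cite{Moon70}. Apply this to $I$ with an extra vertex carrying $z$, and sort the trees by the components left when that vertex is deleted. A component $\beta$, together with its choice of attachment vertex, contributes $p_\beta^{|\beta|-1}$.

\begin{lemma}\label{lem:local}
Let $w\geq1$ be an integer, and let $I$ be a set of $d$ elements with positive integer weights summing to $kw$. For $\beta\subseteq I$ of total weight $w(\beta)\geq1$, put $s_\beta=\psi(w(\beta))/(k\psi(w))$. For a partition $\pi$ of $I$ put
\[
T(\pi)=\left(\frac{\psi(w)^{k-1}}k\right)^{|\pi|-1}\prod_{\beta\in\pi}s_\beta^{|\beta|-1+(k-1)w(\beta)}.
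\]
Then
\[
\sum_{\pi:\,|\pi|-1\leq(k-1)w}T(\pi)\leq k^{1-k}\left(\frac53\right)^{d-k}.
\]
\end{lemma}
\begin{IEEEproof}
If $k=2$ and $w=1$, every $s_\beta$ equals $1/2$. For $d=1$ the sum is $1/4\leq3/10$, and for $d=2$ it is $1/8+5/16\leq1/2$. From now on we exclude this case, so that $\psi(w)=k(w+3)/4$.

Put $p_\beta=w(\beta)/(kw)$. By \eqref{eqn:cayley} with $z=2/3$, it is enough to prove that each partition in the sum satisfies
\begin{equation}
T(\pi)\leq\left(\frac3{5k}\right)^{k-1}\left(\frac23\right)^{|\pi|-1}\prod_{\beta\in\pi}p_\beta^{|\beta|-1}.
\label{eqn:termwise}
\end{equation}
For one block write $x=w(\beta)$, $i=|\beta|$, $s=s_\beta$ and $p=p_\beta$. Then $1\leq i\leq x\leq kw$, and $s=(x+3)/(kw+3k)$ when $x\geq2$. Let $h(x)=(x+3)^2/x$. This function decreases from $25/2$ to $12$ on $[2,3]$ and increases afterwards. Hence $h(x)\leq\frac{25}{24}h(y)$ for real $2\leq x\leq y$.

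\emph{Claim 1: if $x\leq kw/2$, then}
\[
\frac{\psi(w)^{k-1}}k\,s^{i-1+(k-1)x}\leq\frac23\,p^{i-1}.
\]
The left side equals
\[
\frac1k\left[\frac{\psi(x)}k\,s^{x-1}\right]^{k-1}s^{i-1}.
\]
For $x=1$ this is $5/8$ if $k=2$ and $1/k$ otherwise. For $x\geq2$ we have
\[
s\leq\frac{x+3}{kw+6}\leq\frac12,\qquad\frac{s^2}p\leq\frac{h(x)}{2h(kw/2)}\leq\frac{25}{48}.
\]
The bracket is then at most $1$, so we may lower its exponent to $1$. After division by $p^{i-1}$, the left side is at most
\[
\frac{x+3}{4k}\,s^{x-i}\left(\frac{s^2}p\right)^{i-1}\leq\frac{x+3}{4k}\left(\frac{25}{48}\right)^{x-1}\leq\frac1k.
\]
This proves Claim 1.

\emph{Claim 2: if $x\geq2$, then}
\[
s^{i-1+(k-1)x}\leq\left(\frac3{5k}\right)^{k-1}p^{i-1}.
\]
We first check that $s^x\leq3/(5k)$. If $x=2$ and $k=2$, then $w\geq2$ and $s^2\leq1/4$. If $x=2$ and $k\geq3$, then $s^2\leq25/(16k^2)\leq25/(48k)$. If $x\geq3$, then
\[
s^x\leq\left(\frac{x+3}{x+3k}\right)^x\leq\left(\frac2{k+1}\right)^3\leq\frac3{5k}.
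\]
Here we used $kw\geq x$, the fact that $(1+c/(x+3))^x$ increases with $x$ for $c>0$, and $40k\leq3(k+1)^3$.

This proves Claim 2 when $s\leq p$. If $s>p$, then $x<w$. In that case $s\leq1/k$ and $s^2/p=h(x)/(kh(w))\leq25/(24k)$, so
\[
s^x\left(\frac sp\right)^{i-1}\leq s\left(\frac{s^2}p\right)^{x-1}\leq\frac{25}{24k^2}\leq\frac3{5k}.
\]
Multiplying by $s^{(k-2)x}\leq(3/(5k))^{k-2}$ finishes the proof of Claim 2.

Suppose a heaviest block of $\pi$ has weight at least $2$. Every other block has weight at most $kw/2$. Applying Claim 2 to the heaviest block and Claim 1 to the others gives \eqref{eqn:termwise}.

Otherwise all blocks have weight $1$, so $|\pi|=kw$. The restriction on $|\pi|$ forces $w=1$, and hence $k\geq3$. Then $T(\pi)=k^{-2(k-1)}\leq(2/(5k))^{k-1}$, which is again \eqref{eqn:termwise}.
\end{IEEEproof}

\subsection{The Upper Bound}

\begin{proposition}\label{prop:sum}
For all $k\geq2$ and $j\geq0$,
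\[
\sum_{P\in\U_j}\Psi(P)\leq k^{k^{j+1}}.
\]
\end{proposition}
\begin{IEEEproof}
For $j=0$ there is one partition, with one state of weight $1$ and in-degree $k$, and $\psi(1)^{k-1}\leq k^k$. By induction it suffices to show, for each $P\in\U_j$, that
\begin{equation}
\sum_{Q:\,\partial Q=P}\Psi(Q)\leq k^{(k-1)k^{j+1}}\Psi(P).
\label{eqn:step}
\end{equation}

Let $Q$ be given by the partitions $\pi_q$. The in-degree formula of Proposition \ref{prop:levels} gives
\[
\Psi(Q)=\prod_\beta\Big(\psi(w(\beta))^{|\beta|-1}\prod_{(q,a)\in\beta}\psi(w(\beta))^{t(q)-1}\Big).
\]
The inner factors couple the choices made at different states, and we separate them using \eqref{eqn:connect}. If $(q,a)\in\beta$, then $\psi(w(\beta))\geq\psi(w(q))$, so
\[
\psi(w(\beta))^{t(q)-1}\leq\psi(w(q))^{t(q)-1}\left(\frac{\psi(w(\beta))}{\psi(w(q))}\right)^{(k-1)w(q)}.
\]
Exactly $k$ edges leave each state. Collecting factors, we obtain $\Psi(Q)\leq\prod_{q\in P}Y_q(\pi_q)$, where, writing $w,d,t$ for $w(q),d(q),t(q)$,
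\begin{multline*}
Y_q(\pi_q)=\psi(w)^{k(t-1)-k(k-1)w}\\
\times\prod_{\beta\in\pi_q}\psi(w(\beta))^{|\beta|-1+(k-1)w(\beta)}.
\end{multline*}
By \eqref{eqn:flow}, the exponents in the last product sum to $d-t+k(k-1)w$. Substituting $\psi(w(\beta))=k\psi(w)s_\beta$ yields
\[
Y_q(\pi_q)=\psi(w)^{d-1}\,k^{d-1+k(k-1)w}\,T(\pi_q).
\]
By Lemma \ref{lem:local}, the sum of $Y_q(\pi_q)$ over all $\pi_q$ satisfying \eqref{eqn:connect} is at most
\[
\psi(w)^{d-1}\,k^{k(k-1)w}\,(5k/3)^{d-k}.
\]
Now multiply over $q\in P$. Since $\sum_qw(q)=k^j$ and $\sum_q(d(q)-k)=0$, the product is the right side of \eqref{eqn:step}.
\end{IEEEproof}

\subsection{A Matching Construction}

The idea is to cut the input into pieces whose average length is proportional to $L$. When a cut reaches the old end of the window, the machine stores an arbitrary function of the oldest piece. One step later it forgets that piece, so the arbitrary choice places no constraint on any other choice. We place the cuts with the window-minimum rule of Schleimer, Wilkerson and Aiken \cite{SWA03}.

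\begin{proposition}\label{prop:lower}
There is an absolute constant $C$ such that $\log F(k,L)\geq(1-C\theta(n))\,n\log k$ whenever $n\geq16$.
\end{proposition}
\begin{IEEEproof}
Let $r=\lfloor L/4\rfloor$ and fix a linear order on $\A^r$. The \emph{factor at position $i$} of $u\in\A^L$ is $u_{i+1}\cdots u_{i+r}$. For $0\leq i\leq r+1$, call position $i$ \emph{marked} if the minimum of the factors at $i,\dots,i+r$ is attained at $i$ or at $i+r$. This is well defined because $3r+1\leq L$. When $r=0$, every position is marked.

For $i\in\{0,1\}$, one of the positions $i,\dots,i+r$ is marked. Indeed, if the minimum of the factors at $i,\dots,i+2r$ is attained at $i'$, then $i'$ is marked when $i'\leq i+r$, and $i'-r$ is marked otherwise.

Call $u$ \emph{fresh} if position $0$ is marked, and let $N$ be the number of fresh words. In a uniformly random word, the factors at two given positions agree with probability $k^{-r}$. If the factors at $0,\dots,r$ are distinct, a uniformly random order marks position $0$ with probability at most $2/(r+1)$. We may therefore choose the order so that
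\begin{equation}
\frac Nn\leq\frac2{r+1}+\binom{r+1}2 2^{-r}=O(1/L).
\label{eqn:density}
\end{equation}

Let $g(u)\in\{1,\dots,r+1\}$ be the first positive marked position, and let $\tau(u)=u_{g(u)+1}\cdots u_L$ be the \emph{tail} of $u$. The length of the tail determines $g(u)$. For each tail $\tau$, put all non-fresh words with tail $\tau$ in one class, and partition the fresh words with tail $\tau$ arbitrarily.

Every such partition is unifilar. Suppose $u$ and $v$ have the same tail $\tau$. If $g(u)=1$, then $u\cdot a=v\cdot a$. If $g(u)\geq2$, then $u\cdot a$ and $v\cdot a$ are both non-fresh with tail $\tau a$. Writing $f_\tau$ for the number of fresh words with tail $\tau$, we conclude that $F(k,L)\geq\prod_\tau B_{f_\tau}$. By \eqref{eqn:bell} and $f_\tau\leq n$,
\begin{equation}
\log F(k,L)\geq\sum_\tau f_\tau\log f_\tau-O(N\log\log n).
\label{eqn:lowerbell}
\end{equation}

Let $G_i$ count the words with $g(u)=i$, and let $N_i$ count the fresh ones among them. For $1\leq i\leq r$, the rotation $u\mapsto u\cdot u_1$ is a bijection from the words with $g=i+1$ to the non-fresh words with $g=i$. Every word with $g=r+1$ is fresh. Thus $G_i=N_i+G_{i+1}$, with $G_{r+2}=0$, and
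\[
\sum_iiN_i=\sum_iG_i=n.
\]
There are at most $n/k^i$ tails of length $L-i$, and $i$ takes at most $L$ values. Two applications of the convexity of $x\log x$ give
\[
\sum_\tau f_\tau\log f_\tau\geq\sum_iN_i\log\frac{N_ik^i}n\geq n\log k-N\log\frac{Ln}N.
\]
Using $\log x\leq x$, we have $N\log(Ln/N)\leq2N\log L+n/L$. Combining this with \eqref{eqn:density}, \eqref{eqn:lowerbell} and $L\leq\log_2n$ shows that
\[
\log F(k,L)\geq n\log k-O\left(\frac{n\log\log n}L\right).
\]
All implied constants are absolute, and $1/L=\log k/\log n$.
\end{IEEEproof}

The two bounds combine to give our main theorem.

\begin{theorem}\label{thm:count}
For all $k\geq2$ and $L\geq1$, with $n=k^L$,
\[
F(k,L)\leq k^n.
\]
Moreover, there are absolute constants $c,C>0$ such that, whenever $n\geq16$,
\[
1-C\,\frac{\log\log n}{\log n}\leq\frac{\log F(k,L)}{n\log k}\leq1-c\,\frac{\log\log n}{\log n}.
\]
\end{theorem}
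\begin{IEEEproof}
By Proposition \ref{prop:levels}, Lemma \ref{lem:dominate} and Proposition \ref{prop:sum},
\begin{equation}
F(k,L)\leq\sum_{P\in\U_{L-1}}E(P)\leq\sum_{P\in\U_{L-1}}\Psi(P)\leq k^n.
\label{eqn:total}
\end{equation}
In particular $|\U_{L-1}|\leq k^{n/k}$, which also holds for $L=1$. Let $n\geq16$ and $\eta=c_0\theta(n)\leq1$. H\"older's inequality and \eqref{eqn:eta} give
\begin{align*}
\sum_PE(P)&\leq\Big(\sum_P\Psi(P)\Big)^{1/(1+\eta)}|\U_{L-1}|^{\eta/(1+\eta)}\\
&\leq k^{n(1+\eta/k)/(1+\eta)}\leq k^{n(1-\eta/4)}.
\end{align*}
The lower bound is Proposition \ref{prop:lower}.
\end{IEEEproof}

\subsection{The Size of a Typical Machine}

The same estimates show that almost all candidate machines use a vanishing fraction of the $n$ available states.

\begin{corollary}
For each fixed $k$ there is a constant $C_k$ such that, as $L\to\infty$, a uniformly random $Q\in\U_L$ satisfies
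\[
\frac n{2kL}\leq|Q|\leq C_k\frac{n\log L}L
\]
with probability tending to $1$.
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{thm:count}, $F(k,L)\geq k^ne^{-O(n\log L/L)}$. If $|Q|\geq m$, then $|\partial Q|\geq m/k$. By \eqref{eqn:gamma} and Proposition \ref{prop:sum}, there are at most $k^n\gamma^{-m/2}$ such $Q$. This proves the upper bound. A partition is determined by its transition table, so at most $m^{km+1}$ partitions have $m$ or fewer states. For $m=\lfloor n/(2kL)\rfloor$, this number is at most $nk^{n/2}$.
\end{IEEEproof}

\begin{remark}
In a context tree model, each state consists of all histories with a given suffix. These include the special right congruences of \cite{RSS15}. The number $T_L$ of context trees of depth at most $L$ satisfies $T_1=2$ and $T_L=T_{L-1}^k+1$, so $T_L+1\leq3^{n/k}$. Since $3^{1/k}<k$, they account for an exponentially small fraction of the unifilar partitions as $n\to\infty$.
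\end{remark}

\section{Computational Complexity of Complete MSDpFSA}

The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\varepsilon N})$. We use the following known consequence \cite{IPZ01,CFG17}: for some $\varepsilon_0>0$, 3-colorability of $N$-vertex graphs of maximum degree four cannot be decided in time $O(2^{\varepsilon_0N})$.

\begin{theorem}\label{thm:eth}
Fix $k\geq2$ and assume ETH. There is an $\varepsilon>0$ such that no deterministic algorithm solves Complete MSDpFSA, for arbitrary matrices $\mu$, in time $O(2^{\varepsilon n})$.
\end{theorem}

As in Proposition \ref{prop:lower}, we let about $n/L$ histories each make a choice worth order $L$ bits. The proof has two stages. (i) We compress a coloring instance into a partition problem on $O(N/\log N)$ objects. (ii) We embed that problem among $O(N)$ histories. The devices of packing logarithmically many colors into one label and guessing how often each label is used come from Cygan et al.\ \cite{CFG17}.

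\subsection{A Two-Level Partition Problem}

\begin{definition}[Two-Level Partition Problem]
Given graphs $H,H_0,H_1$ on a common vertex set $X$ and an integer $K$, decide whether there are partitions $C,C_0,C_1$ of $X$ into independent sets of $H,H_0,H_1$, respectively, such that $C$ refines both $C_0$ and $C_1$, and $|C|+|C_0|+|C_1|\leq K$.
\end{definition}

\begin{proposition}\label{prop:compress}
From an $N$-vertex graph $G$ of maximum degree four, one can construct in time $2^{O(N/\log N)}$ a list of Two-Level Partition instances, each with $|X|=O(N/\log N)$, such that $G$ is 3-colorable if and only if some instance on the list has a solution.
\end{proposition}
\begin{IEEEproof}
Assume $N$ is large. An \emph{incidence} is a pair consisting of an edge of $G$ and one of its vertices. The graph is 3-colorable exactly when its incidences can be 3-colored subject to two kinds of constraints. On \emph{side $0$}, incidences with the same vertex have equal colors. On \emph{side $1$}, the two incidences of an edge have different colors. Each incidence takes part in at most four constraints.

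\emph{Wires.} Let $b=\lfloor(\log_3N)/10\rfloor$, $p=3^b$ and $R=\lceil\sqrt{N/b}\,\rceil$. Divide the vertices into $R$ nearly equal groups, and do the same with the edges. For each vertex group and edge group, split the incidences belonging to both into sets of size $b$ and at most one smaller nonempty set. Call these sets \emph{wires}. The vertex group is the \emph{side-$0$ end} of the wire and the edge group is its \emph{side-$1$ end}. Each group is an end of at most $R+O(N/(Rb))=O(R)$ wires. The number of wires is therefore $M=O(R^2)=O(N/\log N)$.

Two distinct wires \emph{meet} if they share an end. They are \emph{linked on side $i$} if a side-$i$ constraint joins an incidence of one to an incidence of the other, in which case they share their side-$i$ end. Each wire meets $O(R)$ wires and is linked to at most $4b$.

\emph{Bundles.} We partition the wires into $O(R^2/p)$ \emph{bundles} of at most $p$ wires each. Two bundles are linked on side $i$ if a wire of one is linked on side $i$ to a wire of the other. We require:
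\begin{enumerate}
\item[(B1)] No two wires in a bundle meet.
\item[(B2)] Two bundles linked on side $i$ have only one side-$i$ end in common.
\end{enumerate}
Place the wires one at a time. When placing $\omega$, avoid every bundle $D$ for which one of the following holds:
\begin{enumerate}
\item[(a)] $D$ contains a wire meeting $\omega$.
\item[(b)] $D$ is linked to a bundle containing a wire meeting $\omega$.
\item[(c)] $D$ shares an end with a bundle containing a wire linked to $\omega$.
\end{enumerate}
These rules exclude $O(Rpb)$ bundles, and at most $M/p$ bundles are full. Since $p^2b=o(R)$, a supply of $O(R^2/p)$ bundles always leaves a choice.

Rule (a) preserves (B1). Suppose adding $\omega$ to $D$ made $D$ and $D'$ violate (B2) on side $i$. If they were already linked on that side, then the new common end belongs to $\omega$, contrary to (b). If they were not, then $\omega$ is linked to a wire of $D'$, and one of the common ends belongs to an earlier wire of $D$, contrary to (c).

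\emph{The instances.} A \emph{label} is one of the $p$ vectors in $\{1,2,3\}^b$. Placed on a wire, it colors the incidences of that wire in a fixed order, with any surplus coordinates ignored. For every bundle $D$, guess a multiset of $|D|$ labels. There are at most $4^p$ choices per bundle and $2^{O(R^2)}$ in all. Call each member of each multiset a \emph{token} of its bundle.

For each guess, let $X$ consist of the $M$ wires and the $M$ tokens. In $H$ all pairs are adjacent, with one exception: a token and a wire are non-adjacent if they belong to the same bundle and the label of the token satisfies all constraints internal to the wire. The graph $H_i$ has two kinds of edges. Two wires are adjacent if their side-$i$ ends differ. Tokens of bundles $D$ and $D'$ are adjacent if there are wires $\omega\in D$ and $\omega'\in D'$, linked on side $i$, on which their respective labels would violate a side-$i$ constraint between $\omega$ and $\omega'$. Let $R_i$ be the number of distinct side-$i$ ends, and set $K=M+R_0+R_1$.

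\emph{Correctness.} Suppose $G$ has a 3-coloring. Label the wires accordingly, take the corresponding guess, and pair each wire with a token of its bundle carrying its label. Let $C$ consist of these pairs, and let $C_i$ group the pairs by the side-$i$ end of the wire. The classes of $C$ are independent in $H$. Suppose two tokens in one class of $C_i$ were adjacent in $H_i$ because of wires $\omega$ and $\omega'$. By (B1) and (B2), these are the only two wires of their bundles with a common side-$i$ end. They are therefore the wires paired with the two tokens, and the coloring violates a constraint, a contradiction. So the instance has a solution.

Conversely, consider a solution for some guess. The wires alone force $|C|\geq M$ and $|C_i|\geq R_i$, so equality holds throughout. Each class of $C$ then contains exactly one wire and one token. Color the wire with the label of that token. This satisfies its internal constraints. Since $|C_i|=R_i$, wires with the same side-$i$ end share a class of $C_i$. So if two wires are linked on side $i$, their tokens share a class of $C_i$ and are non-adjacent in $H_i$. All constraints between wires hold as well, and $G$ is 3-colorable.
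\end{IEEEproof}

\subsection{Embedding the Problem Among Histories}

\begin{IEEEproof}[Proof of Theorem \ref{thm:eth}]
We use a non-overlapping code of the kind introduced by Gilbert \cite{Gil60}. For large $L$, let $m$ be least with $k^m\geq2L$. Consider the words $0^m1v1$ of length $L-1$ in which $v$ has no $m$ consecutive zeros. By a union bound, their number is at least
\[
k^{L-m-3}(1-Lk^{-m})\geq\frac{k^{L-4}}{4L}.
\]
No nonempty proper suffix of such a word is a prefix of such a word, because each word ends in $1$ and contains $0^m$ only at its start.

Take an instance from Proposition \ref{prop:compress}. Since $|X|=O(N/\log N)$, we can choose $L=\log_kN+O(1)$ and identify $X$ with a set of these code words. Then $n=O(N)$.

Call a history a \emph{parent} if it has the form $cx$ with $c\in\A$ and $x\in X$, a \emph{child} if it has the form $xa$ with $x\in X$ and $a\in\A$, and \emph{idle} otherwise. No history is both a parent and a child. Let $\ell(u)$ be the longest suffix of $u$, possibly empty, that is a proper prefix of a word of $X$. The transitions have three properties:
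\begin{enumerate}
\item For a parent, $(cx)\cdot a$ is the child $xa$.
\item If $u$ is not a parent, then $u\cdot a$ is not a child. It is a parent ending in $x$ exactly when $\ell(u)a=x$. Otherwise it is idle, and $\ell(u\cdot a)$ is determined by $\ell(u)a$.
\item For a child, $\ell(xa)$ depends only on $a$, since the code is non-overlapping.
\end{enumerate}

Let $H_a$ be edgeless for $a\geq2$. Declare exactly the following pairs compatible: idle histories with the same value of $\ell$; parents $cx$ and $c'x'$ with $x,x'$ equal or non-adjacent in $H$; and children $xa$ and $x'a$ with $x,x'$ equal or non-adjacent in $H_a$. Let $J$ be the number of values of $\ell$ on idle histories. We claim that the instance has a solution if and only if there is a feasible partition with at most $K+J+k-2$ states.

Given a solution, let $C_a=\{X\}$ for $a\geq2$. Group the idle histories by $\ell$, the parents $cx$ by the $C$-class of $x$, and the children $xa$ by $a$ and the $C_a$-class of $x$. Histories in the same group are compatible. The partition is unifilar by the three properties and because $C$ refines each $C_a$. It has at most $K+J+k-2$ states.

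Given a feasible partition, define $C$ from the states of the histories $0x$, and define $C_a$ from the states of the histories $xa$. Compatibility makes their classes independent, and unifilarity makes $C$ refine $C_0$ and $C_1$. The partition has at least $J+|C|+|C_0|+|C_1|+k-2$ states. This proves the claim.

An $O(2^{\varepsilon n})$ algorithm would thus decide 3-colorability in time $2^{O(N/\log N)}2^{O(\varepsilon N)}$, with implied constants depending only on $k$. For small $\varepsilon$ this contradicts ETH.
\end{IEEEproof}

\section{An Exact Algorithm and Its Run Time}

The clique covering algorithm of \cite{PG15} lists the minimum clique partitions of the compatibility graph and enforces unifilarity afterwards. For a general matrix $\mu$ this list can be very long: a balanced complete bipartite graph has $(n/2)!$ minimum clique partitions. Algorithm \ref{alg:exact} works in the opposite order. It first chooses a unifilar partition for the window length $L-1$. Every extension of that partition is unifilar, so what remains is a separate clique covering problem at each state. We solve these with the algorithm of Bj\"orklund, Husfeldt and Koivisto \cite{BHK09}, which finds an optimal coloring of a $d$-vertex graph in time $2^dd^{O(1)}$.

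\begin{algorithm}[htbp]
\footnotesize
\caption{-- Exact Solution of Complete MSDpFSA}
\label{alg:exact}
\textbf{Input:} Alphabet $\A$; Integer $L$; Matrix $\mu$\\
\textbf{Set-up:} Call Search$(P_0,0)$, where $P_0$ is the only member of $\U_0$. Return the smallest partition recorded.\\
\textbf{function} Search$(P,j)$
\begin{algorithmic}[1]
\IF{$j<L-1$}
  \FOR{each extension $Q$ of $P$}
    \IF{$\partial Q=P$}
      \STATE Search$(Q,j+1)$
    \ENDIF
  \ENDFOR
\ELSIF{no edge of $P$ contains two incompatible histories}
  \FOR{each state $q$ of $P$}
    \STATE Form a graph on $\In(q)$, joining $e$ and $e'$ if some history in $e$ is incompatible with some history in $e'$
    \STATE Let $\pi_q$ be the color classes of an optimal coloring of this graph
  \ENDFOR
  \STATE Record the extension given by $(\pi_q)$ if it is the smallest so far
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
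For every $k\geq2$, $L\geq1$ and $\mu$, Algorithm \ref{alg:exact} solves Complete MSDpFSA in time $k^{n/k}2^{O(n/L)}$. Its running time is also $O(2.89^n)$, uniformly in $k$ and $L$. For $k=2$ it is at most $(\sqrt2+o(1))^n$.
\end{theorem}
\begin{IEEEproof}
By Proposition \ref{prop:levels}, the search visits each member of $\U_0,\dots,\U_{L-1}$ exactly once. An extension of $P\in\U_{L-1}$ is feasible exactly when no edge contains an incompatible pair and every $\pi_q$ is a proper coloring. Its number of states is $\sum_qt(q)$. The algorithm therefore finds a smallest feasible extension of each $P$ that has one. Every feasible partition is an extension of some $P$, and the partition into singletons is feasible. So the output exists and is optimal.

Set partitions can be generated with polynomial delay. By \eqref{eqn:total}, the first loop generates at most $\sum_{j=1}^{L-1}k^{k^j}\leq Lk^{n/k}$ extensions in total. The coloring stage is reached at most $k^{n/k}$ times. Each visit costs $2^dn^{O(1)}$, where $d$ is the largest in-degree of $P$.

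Again by \eqref{eqn:total}, $B_d\leq E(P)\leq k^n$, and so $d\log d=O(n\log k)$. Either $d\leq\sqrt n$ or $d=O(n\log k/\log n)$. In both cases $d=O(n/L)$. This gives the first bound, with polynomial factors absorbed in $2^{O(n/L)}$, and the bound for $k=2$ follows. For the uniform bound, use $d\leq n$ and $2k^{1/k}\leq2\cdot3^{1/3}<2.89$.
\end{IEEEproof}

\begin{remark}
Running the first loop for one more level lists all of $\U_L$ in time $k^nn^{O(1)}$ and polynomial space. Any score computable in time polynomial in $n$ can therefore be optimized over all unifilar partitions of $\A^L$ in time $k^nn^{O(1)}$.
\end{remark}

\section{Conclusion and Future Directions}

In this paper we showed that the $n=k^L$ histories of length $L$ have $k^{(1-\Theta(\log\log n/\log n))n}$ unifilar partitions. When all histories are observed, a minimum state machine can consequently be found in single exponential time. For a fixed alphabet and arbitrary compatibility matrices, the time complexity of this problem is $2^{\Theta(n)}$ under ETH.

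Several questions remain. We have not found the constant in the second term of $\log F(k,L)$, nor the best base for the running time. The matrices produced by a next-symbol test over a fixed alphabet have geometric structure that our reduction does not respect, and they may admit faster algorithms. Finally, it would be useful to extend the count and the algorithm to processes with forbidden words, for which only part of the de Bruijn graph is observed.

\appendix[Bounding the Bell Numbers]

We prove \eqref{eqn:bellphi}. For $2\leq d\leq8$ it follows from this table, together with $\varphi(2)=2.5$ and $\varphi(4)^3=15.625$.
\begin{center}
\footnotesize
\begin{tabular}{c|rrrrrrr}
$d$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\hline
$B_d$ & 2 & 5 & 15 & 52 & 203 & 877 & 4140\\
$\lfloor\varphi(d)^{d-1}\rfloor$ & 2 & 6 & 15 & 57 & 243 & 1178 & 6433
\end{tabular}
\end{center}

Let $S$ be the number of singleton blocks in a uniformly random partition of $d$ elements. Then $\mathbb{E}\binom Si=\binom diB_{d-i}/B_d$. The recurrence $B_{d+1}=\sum_i\binom diB_{d-i}$ gives
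\[
\mathbb{E}\,2^S=\frac{B_{d+1}}{B_d},\qquad\mathbb{E}\,S2^{S-1}=\sum_ii\binom di\frac{B_{d-i}}{B_d}=d.
\]
Every integer $S\geq0$ satisfies $2^S\leq2+S2^{S-2}$. Hence $B_{d+1}/B_d\leq(d+4)/2$. For $d\geq8$, on the other hand,
\begin{align*}
\frac{\varphi(d+1)^d}{\varphi(d)^{d-1}}&=\frac{d+6}4\left(1+\frac1{d+6}\right)^d\\
&\geq\frac{2d+6}4+\frac{d(d-1)}{8(d+6)}\geq\frac{d+4}2.
\end{align*}
Induction on $d$ completes the proof.

\begin{thebibliography}{99}

\bibitem{SC01}
C.~R. Shalizi and J.~P. Crutchfield, ``Computational mechanics: Pattern and prediction, structure and simplicity,'' \emph{J. Stat. Phys.}, vol. 104, 2001.

\bibitem{SSC02}
C.~R. Shalizi, K.~L. Shalizi, and J.~P. Crutchfield, ``An algorithm for pattern discovery in time series,'' Santa Fe Institute, Tech. Rep. 02-10-060, 2002.

\bibitem{SC14}
C.~C. Strelioff and J.~P. Crutchfield, ``Bayesian structural inference for hidden processes,'' \emph{Phys. Rev. E}, vol. 89, 042119, 2014.

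\bibitem{PG15}
E.~Paulson and C.~Griffin, ``Minimum probabilistic finite state learning problem on finite data sets: Complexity, solution and approximations,'' arXiv:1501.01300, 2015.

\bibitem{PRS63}
M.~Perles, M.~O. Rabin, and E.~Shamir, ``The theory of definite automata,'' \emph{IEEE Trans. Electron. Comput.}, vol. EC-12, 1963.

\bibitem{RSS15}
J.~Rhodes, A.~Schilling, and P.~V. Silva, ``Random walks on semaphore codes and delay de Bruijn semigroups,'' arXiv:1509.03383, 2015.

\bibitem{BCO21}
C.~Bleak, P.~J. Cameron, and F.~Olukoya, ``Automorphisms of shift spaces and the Higman--Thompson groups: The one-sided case,'' \emph{Discrete Analysis}, 2021, arXiv:2004.08478.

\bibitem{Gold78}
E.~M. Gold, ``Complexity of automaton identification from given data,'' \emph{Inform. Control}, vol. 37, 1978.

\bibitem{PW93}
L.~Pitt and M.~K. Warmuth, ``The minimum consistent DFA problem cannot be approximated within any polynomial,'' \emph{J. ACM}, vol. 40, pp. 95--142, 1993.

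\bibitem{DYS26}
R.~C. Dumitru, R.~Yoshinaka, and A.~Shinohara, ``Learning deterministic finite-state machines from the prefixes of a single string is NP-complete,'' arXiv:2601.12621, 2026.

\bibitem{dB58}
N.~G. de~Bruijn, \emph{Asymptotic Methods in Analysis}. North-Holland, 1958.

\bibitem{Moon70}
J.~W. Moon, \emph{Counting Labelled Trees}. Canadian Mathematical Congress, 1970.

\bibitem{SWA03}
S.~Schleimer, D.~S. Wilkerson, and A.~Aiken, ``Winnowing: Local algorithms for document fingerprinting,'' in \emph{Proc. ACM SIGMOD}, 2003.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.

\bibitem{CFG17}
M.~Cygan, F.~V. Fomin, A.~Golovnev, A.~S. Kulikov, I.~Mihajlin, J.~Pachocki, and A.~Soca{\l}a, ``Tight lower bounds on graph embedding problems,'' \emph{J. ACM}, vol. 64, no. 3, 2017.

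\bibitem{Gil60}
E.~N. Gilbert, ``Synchronization of binary messages,'' \emph{IRE Trans. Inf. Theory}, vol. 6, 1960.

\bibitem{BHK09}
A.~Bj\"orklund, T.~Husfeldt, and M.~Koivisto, ``Set partitioning via inclusion-exclusion,'' \emph{SIAM J. Comput.}, vol. 39, 2009.

\end{thebibliography}

\end{document}
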